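# VARIATION DIMINISHING ESTIMATORS OF QUANTILE DENSITY THAT BEAT THE GAUSSIAN KERNEL

Claude

*Autonomous unpublished manuscript*

Among variation diminishing convolution kernels, the Gaussian has the smallest variance constant. We construct variation diminishing generalized kernels that estimate a smooth positive quantile density with a strictly smaller limiting uniform error on a closed subinterval of $(0,1)$. For derivatives, the gain in efficiency grows exponentially with the order. We also prove a lower bound at each fixed distribution outside an explicit exceptional family. It shows that, for nonrandom variation diminishing kernels preserving polynomial degree and convexity up to order $m$, the largest possible gain has exact order $1/m$.

**1. Introduction.** Let $\tilde Q_n$ be the empirical quantile function of a random sample of size $n$ from a distribution with quantile function $Q$ and quantile density $q=Q'$. Cheng (1995b) studied the generalized kernel estimators

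$$\hat Q_n=\mathbb K_n\tilde Q_n,\qquad \hat q_n=\hat Q_n',\qquad \mathbb K_nf(u)=\int f(t)\,K_n(u,dt),\tag{1.1}$$

where $K_n(u,\cdot)$ is a probability measure with mean $u$. On a closed subinterval of $(0,1)$, that paper bounds the uniform error by $O_p((n^{-1}\log n)^{2/5})$ for convolution kernels. For Bernstein polynomials it gives a slightly slower rate, set against their good oscillation properties [Cheng (1995a)]. Two such properties are classical. The Bernstein operator is *variation diminishing*, so $\hat Q_n$ crosses no straight line more often than $\tilde Q_n$ does. It also preserves convexity of every order.

Exact uniform constants for convolution estimators of $q$ appear in Xiang (1994) and Franguridi (2022). Jacobsen and Neumeyer (2026) treat local polynomial estimators of $q$ and its derivatives. The most efficient nonnegative convolution kernel is that of Epanechnikov (1969), but it can create oscillations. Where this matters, the Gaussian kernel is used [Silverman (1981), Chaudhuri and Marron (2000)]. By Schoenberg (1950, 1951), no variation diminishing convolution is more efficient, and the Bernstein estimator has the same constant. Berens and DeVore (1980) and Aldaz and Render (2010) prove extremal properties of Bernstein operators, which concern bias at a given degree and do not involve variance.

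These facts suggest that the Gaussian constant is the price of diminishing variation. We show that it is not, once the full generality of (1.1) is used, and we bound the possible improvement. The ingredients of the construction are classical: Schoenberg's (1967) spline operator, averaged coefficients as in Goodman and Sharma (1988), and the lattices of Askey and Wilson (1985). To our knowledge, the gain and the lower bound of matching order are new.

The theorems and two examples are in Section 2, and the proofs are in Section 3.

**2. The main theorems.** Fix $I=[\varepsilon,1-\varepsilon]\subset(0,1)$, an interval $U=[a,b]$ in its interior, and an integer $r\ge1$. We estimate $Q^{(r)}$, so that $r=1$ gives the quantile density. Let $\Pi_k$ be the polynomials of degree at most $k$. A function is *$k$-convex* if its divided differences of order $k$ are nonnegative. Below, $f$ is any bounded Borel function on $I$. Kernels are nonrandom, and their conditions need hold only for large $n$.

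Q (SMOOTHNESS). The function $q$ is positive and $r+1$ times continuously differentiable on $(0,1)$.

S₁ (KERNEL). For $u\in U$, $K_n(u,\cdot)$ is a probability measure on $I$ with mean $u$. Its variance $\sigma_n^2(u)$ tends to $0$ uniformly on $U$, and $\mathbb K_nf\in C^r(U)$.

S₂ (VARIATION). $\mathbb K_nf$ has no more sign changes on $U$ than $f$ has on $I$.

S₃(m) (CONVEXITY). For $k\le m$, $\mathbb K_n$ maps $\Pi_k$ into $\Pi_k$, and maps $k$-convex $f$ to functions that are $k$-convex on $U$.

Apart from differentiability, S₁ follows from conditions K₂–K₄ and K₆ of Cheng (1995b). Preservation of $\Pi_k$ follows from preservation of $(k+1)$-convexity. No tail condition on $q$ is needed.

Put

$$h=h_n=(n^{-1}\log n)^{1/(2r+3)},\qquad E_n=h^{-2}\sup_{u\in U}|\hat Q_n^{(r)}(u)-Q^{(r)}(u)|.$$

Under S₁ and S₃(2), $\sigma_n^2\in\Pi_2$. Let $\mathcal V$ be the set of $v\in\Pi_2$ that are positive on $U$, and define

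$$\Phi(v,\kappa)=\sup_{u\in U}\Big\{\tfrac12|(vq')^{(r)}(u)|+q(u)\Big(\frac{2\kappa\,v(u)^{1/2-r}}{2r+3}\Big)^{1/2}\Big\}.$$

For a random variable $Z$ with characteristic function $\varphi$, let

$$J(Z)=\frac1{2\pi}\int\omega^{2r-2}|\varphi(\omega)|^2\,d\omega .$$

When $Z$ has unit variance, this is the usual variance constant of the kernel with the law of $Z$. The Gaussian value is $\gamma_r=\Gamma(r-\frac12)/(2\pi)$.

By Schoenberg's theorem, a variation diminishing convolution density with unit variance has $|\varphi(\omega)|^2=e^{-c\omega^2}\prod_j(1+\delta_j^2\omega^2)^{-1}$, where $c\ge0$ and $c+\sum\delta_j^2=1$. Hence $|\varphi(\omega)|^2\ge e^{-\omega^2}$ and $J\ge\gamma_r$.

Let $M_p$ be the $p$-fold convolution of the uniform density on $[-\frac12,\frac12]$. For integers $m\ge r+2$ and $N\ge0$, put

$$\alpha^2=\frac{m+2}{12}+\frac N4,\qquad G_y(\theta)=\sum_{j\in\mathbb Z}M_{m+1-r}(y-j)e^{ij\theta},$$

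$$\lambda_r(m,N)=\alpha^{2r-1}\max_y\frac1{2\pi}\int_{-\pi}^{\pi}|G_y(\theta)|^2\Big(2\sin\frac\theta2\Big)^{2r-2}\Big(\cos\frac\theta2\Big)^{2N}\frac{2+\cos\theta}3\,d\theta.\tag{2.1}$$

**THEOREM 2.1.** *Let $v\in\mathcal V$, $m\ge r+2$ and $N\ge0$. There are spline kernels satisfying* S₁, S₂ *and* S₃(m)*, with $\sigma_n^2/h^2\to v$, such that under* Q

$$E_n\to_p\Phi(v,\lambda_r(m,N)).$$

*For fixed $r$, as $m\to\infty$,*

$$\lambda_r(m,\lfloor m/5\rfloor)=\gamma_r\Big[1-\frac5{32}\,\frac{r^2-1/4}{m}+O(m^{-2})\Big].\tag{2.2}$$

*For all sufficiently large $r$,*

$$\lambda_r(r+4,\lfloor r/8\rfloor)\le1.18^{-r}\gamma_r.\tag{2.3}$$

**THEOREM 2.2.** *For $m\ge r+4$ there is $\kappa_{r,m}>0$, depending only on $r$ and $m$, with the following property. Under* Q*, every kernel sequence satisfying* S₁, S₂ *and* S₃(m)*, even one chosen with knowledge of $Q$, has*

$$E_n\ge\inf_{v\in\mathcal V}\Phi(v,\kappa_{r,m})-o_p(1).$$

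*If each $\sigma_n^2$ is a multiple of one $w\in\mathcal V$, the infimum may be restricted to multiples of $w$. For fixed $r$, as $m\to\infty$,*

$$\kappa_{r,m}\ge\gamma_r\Big[1-\frac14\,\frac{r^2-1/4}{m}+o(m^{-1})\Big].\tag{2.4}$$

Call $q$ *exceptional* if, for some $v\in\mathcal V$, $vq'$ agrees on $U$ with an element of $\Pi_{r-1}$. The uniform and exponential laws are exceptional. The normal, logistic and Cauchy laws are not. For nonexceptional $q$, the Gaussian benchmark $c_G=\inf_v\Phi(v,\gamma_r)$ is positive (Lemma 3.5).

Let $c_m$ be the infimum of those $c$ for which $P(E_n\le c)\to1$ for some kernels satisfying S₁, S₂ and S₃(m). Then $e_{r,m}=(c_G/c_m)^{(2r+3)/2}$ is the best attainable efficiency, measured as a ratio of sample sizes.

**COROLLARY 2.1.** *Suppose that* Q *holds and $q$ is not exceptional. Then $e_{r,m}>1$ for every $m\ge r+4$, and*

$$\tfrac5{32}\big(r^2-\tfrac14\big)\le\liminf_{m\to\infty}m(e_{r,m}-1)\le\limsup_{m\to\infty}m(e_{r,m}-1)\le\tfrac14\big(r^2-\tfrac14\big).$$

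*Moreover, $e_{r,r+4}\ge1.18^r$ whenever $r$ exceeds an absolute constant.*

The coefficient of $1/m$ is thus determined within a factor $8/5$. We do not know its exact value.

**EXAMPLE 2.1** (Splines of low degree). Take $m=r+2$ and $N=2$, and write $c=\cos^2(\theta/2)$. For $|y|\le\frac12$,

$$|G_y|^2=c+4(1-c)^2(\tfrac14-y^2)^2,$$

which is largest at $y=0$. The mean of $c^k$ over a period is $\binom{2k}k4^{-k}$. So for $r=1,2,3$ the maximum in (2.1) equals $223/768$, $203/1536$ and $29/192$. The ratios $\gamma_r/\lambda_r$ are approximately $1.015$, $1.067$ and $1.147$. Cubic splines therefore already beat the Gaussian kernel for $q$ itself, although the margin is large only for derivatives.

**EXAMPLE 2.2** (Bernstein and Gaussian kernels). Let $w(u)=(u-\varepsilon)(1-\varepsilon-u)$ and $\tau>0$. The Bernstein estimator on $I$ of degree $k\sim(\tau h^2)^{-1}$ has

$$E_n\to_p\Phi(\tau w,\gamma_r).$$

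Thus the slower rate in Cheng (1995b) comes from the bound and not from the estimator. Similarly, the normal kernel with mean $u$ and variance $h^2v(u)$, with its mass outside $I$ moved to the endpoints, has $E_n\to_p\Phi(v,\gamma_r)$. Both limits are verified at the end of Section 3.

Theorem 2.1 improves strictly on both estimators at every $q$ satisfying Q, with the same leading bias, while keeping any prescribed finite number of convexity orders on $U$. By Theorem 2.2, the benchmark $c_G$ cannot be beaten if all orders are kept.

**3. Lemmas and proofs.** Write $\mu_{n,k}(u)=\int(t-u)^kK_n(u,dt)$. If $\mathbb K_n$ preserves $\Pi_k$ for all $k\le m$, then $\mu_{n,k}\in\Pi_k$ for these $k$, and

$$\mathbb K_np=\sum_{k=0}^m\mu_{n,k}\,p^{(k)}/k!,\qquad p\in\Pi_m.\tag{3.1}$$

The first lemma describes the local limits of the kernels. The argument for (a) is Schoenberg's argument for convolutions. The functional used in (b) is modelled on the Pólya ensembles of Förster, Kieburg and Kösters (2021).

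**LEMMA 3.1.** *Assume* S₁, S₂ *and* S₃(m) *with $m\ge5$, and let $s=s_n=\max_{2\le k\le m}\sup_U|\mu_{n,k}|^{1/k}$. Every subsequence has a further subsequence along which $\mu_{n,k}/s^k\to\mu_k\in\Pi_k$ for $k\le m$. For $u_0\in(a,b)$, define $Ap=\sum_k\mu_k(u_0)p^{(k)}/k!$ on $\Pi_m$. Then:*

(a) *$A^{-1}x^m$ has only real zeros;*

(b) *$\mu_4(u_0)-3\mu_2(u_0)^2\ge-3\mu_2(u_0)^2/(m-3)$;*

(c) *$\mu_2\not\equiv0$.*

PROOF. By S₁, $0<s\to0$. The limits exist by compactness, and $\mu_2,\dots,\mu_m$ do not all vanish identically. In the coordinate $x=(u-u_0)/s$, $\mathbb K_n$ acts on $\Pi_m$ as an operator $A_n$. By (3.1), $A_n\to A$. The operator $A$ is invertible because it preserves leading terms.

(a) Let $g$ be monic of degree $m$ with distinct real zeros. For large $n$ these zeros correspond to points of $(a,b)$, so S₂ forces $A_n^{-1}g$ to have $m$ real zeros. Let $n\to\infty$, and then let $g\to x^m$.

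(c) If $\mu_2(u_0)=0$, the zeros of $A^{-1}x^m$ have sum of squares $0$. By (a), $A^{-1}x^m=x^m$, and so $\mu_k(u_0)=0$ for all $1\le k\le m$. This cannot hold at every $u_0$.

(b) We use Motzkin's theorem [Karlin (1968), Chapter 5]: in a variation diminishing matrix, the nonzero minors of any fixed order less than the rank have one sign.

Put $k=m-3$. Fix $x_1<\dots<x_{m+1}$ and partition $I$ into short intervals $I_l$. The matrix $(K_n(u_0+sx_i,I_l))$ is variation diminishing by S₂. For large $n$ and fine partitions it has rank $m+1$, because $A_n$ is invertible. Its nonzero minors of order $k$ therefore have one sign.

Let $\Delta(x)=\prod_{i<j\le k}(x_j-x_i)$. Let $S\ge0$ be a symmetric polynomial in $k$ variables of degree at most $4$, so that $\Delta S$ has degree at most $m$ in each variable. By antisymmetry, a Riemann sum for $A_n^{\otimes k}(\Delta S)(x_1,\dots,x_k)$ is a nonnegative combination of the minors just considered. Their sign is positive, as is seen from $S=1$ and $A^{\otimes k}\Delta=\Delta$. In the limit, the polynomial $A^{\otimes k}(\Delta S)/\Delta$ is nonnegative. Denote its value at $0$ by $\mathcal L(S)$, a linear functional with $\mathcal L(1)=1$.

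Let $p_j=\sum_ix_i^j$. We can write $A^{\otimes k}=\exp\sum_{j\ge2}c_jp_j(\partial)/j!$, where $c_2=\mu_2(u_0)$ and $c_4=\mu_4(u_0)-3c_2^2$. For homogeneous $S$, only the terms of order $\deg S$ contribute to $\mathcal L(S)$. The operator

$$L=\Delta^{-1}p_2(\partial)\Delta=\sum_i\partial_i^2+2\sum_{i<j}\frac{\partial_i-\partial_j}{x_i-x_j}$$

satisfies

$$Lp_2=2k^2,\qquad Lp_1^2=2k,\qquad Lp_2^2=(4k^2+8)p_2,\qquad Lp_4=8kp_2+4p_1^2 .$$

The form $(f,g)\mapsto f(\partial)g(0)$ is symmetric. Applying it to $\Delta p_4$ and $\Delta p_2^2$ shows that the constant $\Delta^{-1}p_4(\partial)(\Delta p_2^2)$ equals $L^2p_4=16k^3+8k$. Hence $\mathcal L(p_2)=c_2k^2$, and

$$0\le\mathcal L\big((p_2-c_2k^2)^2\big)=2k^2c_2^2+\tfrac13(2k^3+k)c_4 .$$

This gives $c_4\ge-3c_2^2/k$. □

The explicit kernels considered later satisfy

$$\sup_{u\in U}\int\Big(1+\frac{|t-u|}h\Big)^{r+4}|\partial_u^iK_n|(u,dt)=O(h^{-i}),\qquad i=r,\ r+1.\tag{3.2}$$

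This condition is not assumed in the lower bound.

**LEMMA 3.2.** *Assume* Q *and* S₁*. Suppose that $\mu_{n,k}\in\Pi_k$ and $\sup_U|\mu_{n,k}|=O(s^k)$ for $k\le m$, where $s\to0$. Suppose also that either* (i) *$m\ge r+4$ and* S₃(m) *holds, or* (ii) *$m\ge r+2$, $s=h$ and* (3.2) *holds. Then, uniformly on $U$,*

$$(\mathbb K_nQ)^{(r)}-Q^{(r)}=\tfrac12(\sigma_n^2q')^{(r)}+o(s^2).$$

PROOF. All derivatives of the polynomial $\mu_{n,k}$ are $O(s^k)$. So (3.1) gives

$$(\mathbb K_np)^{(r)}=p^{(r)}+\tfrac12(\sigma_n^2p'')^{(r)}+O(s^3)\tag{3.3}$$

uniformly over bounded subsets of $\Pi_m$. Apply this to the Taylor polynomial of $Q$ of degree $r+2$ at $u$, and let $R$ be the remainder. For each $\eta>0$ there is $C_\eta$, independent of $u$, such that

$$|R^{(r)}(t)|\le\eta(t-u)^2+C_\eta(t-u)^4,\qquad t\in I.$$

Let $g$ be the $r$-fold integral from $u$ of the right side.

In case (i), $g\pm R$ are $r$-convex. Hence, by (3.3),

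$$|(\mathbb K_nR)^{(r)}(u)|\le(\mathbb K_ng)^{(r)}(u)=\eta\sigma_n^2(u)+O_\eta(s^3).$$

In case (ii), $|R|\le|g|$, and (3.2) gives the bound $C\eta h^2+O_\eta(h^4)$. In both cases $\eta$ is arbitrary. □

Next let $\nu_{n,u}$, for $u$ in a closed subinterval of $U$, be signed measures on $I$ of total mass zero such that

$$\int(1+|t-u|/h)^2\,|\nu_{n,u}|(dt)\le Ch^{-r}.\tag{3.4}$$

Put $\beta=(2/(2r+3))^{1/2}$ and

$$g_{n,u}(x)=h^r\nu_{n,u}((u+hx,\infty)),\qquad V_n(u)=\int g_{n,u}^2,\qquad Y_n(u)=h^{-2}\!\int(\tilde Q_n-Q)\,d\nu_{n,u}.$$

**LEMMA 3.3.** *Assume* Q *and* (3.4).

(a) *Let $u_0$ be an interior point and $V>0$. Suppose that, whenever $y_n\to u_0$,*

$$\liminf_n\ \sup\{V_n(u):y_n\le u\le y_n+h\log n\}\ge V.$$

*Then, on $[u_0,u_0+1/\log n]$, both $\sup Y_n$ and $\sup(-Y_n)$ are at least $\beta q(u_0)\sqrt V-o_p(1)$.*

(b) *Suppose that $\partial_u\nu_{n,u}$ satisfies* (3.4) *with $h^{-r-1}$ in place of $h^{-r}$. Suppose also that $V_n(u)\le V(u)+o(1)$ uniformly, for a continuous positive function $V$. Then $|Y_n|\le\beta q\sqrt V+o_p(1)$ uniformly.*

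PROOF. On a suitable probability space, the uniform quantile process is within $O_p(n^{-1/2}\log n)$ of a Brownian bridge in supremum norm [Csörgő and Révész (1978)]. A Taylor expansion of $Q$ then gives Wiener processes $W_n$ such that, uniformly on $I$,

$$\tilde Q_n(t)-Q(t)=n^{-1/2}q(t)[W_n(t)-tW_n(1)]+O_p(n^{-1}\log n).$$

Up to a term free of $t$, the function $q(t)[W_n(t)-tW_n(1)]$ equals $q(u)W_n(t)+O_p(1)|t-u|$. By (3.4), uniformly in $u$,

$$Y_n(u)=\frac{q(u)X_n(u)}{\sqrt{\log n}}+o_p(1),\qquad X_n(u)=h^{-1/2}\int g_{n,u}\Big(\frac{t-u}h\Big)dW_n(t).$$

The centered Gaussian process $X_n$ has variance $V_n$, and $|g_{n,u}(x)|\le C(1+|x|)^{-2}$.

(a) Cut the interval into blocks of length $h\log n$. In every second block choose a point where $V_n\ge V-o(1)$. The hypothesis makes the $o(1)$ uniform over blocks. The number $M$ of points satisfies $2\log M\sim\beta^2\log n$, and their pairwise correlations tend to $0$ uniformly. By Slepian's inequality, the maximum of $X_n$ over these points is at least $(1-o_p(1))\sqrt{2V\log M}$. The same holds for $-X_n$.

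(b) The $L^2$ norm of $X_n(u)-X_n(u')$ is at most $C|u-u'|/h$. Use a grid of mesh $h/\log n$. A union bound gives the claim on the grid. By Dudley's bound, the oscillation of $X_n$ in each cell has mean $O(1/\log n)$. By Borell's inequality, the largest of these oscillations is $o_p(1)$. □

Let $\mathcal A_m$ be the class of random variables $Z$ with mean $0$, variance $1$ and $E|Z|^m<\infty$ that satisfy two further conditions:

- the fourth cumulant of $Z$ is at least $-3/(m-1)$;
- the Appell polynomial $P$, defined by $EP(x+Z)=x^m$, has only real zeros.

The next lemma is a finite-degree form of the inequality $J\ge\gamma_r$. The link between zeros and cumulants is familiar in finite free probability [Arizmendi and Perales (2018), Campbell and Jalowy (2026)]. Here it is needed on a growing range of frequencies.

**LEMMA 3.4.** *As $m\to\infty$,*

$$\inf_{Z\in\mathcal A_m}J(Z)\ge\gamma_r\Big[1-\frac{r^2-1/4}{4m}+o(m^{-1})\Big].$$

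PROOF. Take any sequence $Z_m\in\mathcal A_m$, with characteristic functions $\varphi_m$. Write the zeros of $P$ as $ma_1,\dots,ma_m$. Then $\sum a_j=0$ and $\sum a_j^2=1-1/m$. Put

$$\rho^4=\sum a_j^4\ge\frac{(1-1/m)^2}m,\qquad H(t)=\prod_j(1-a_jt).$$

The arithmetic–geometric mean inequality gives, for complex $t$,

$$|H(t)|\le(1+|t|^2/m)^{m/2}\le e^{|t|^2/2}.\tag{3.5}$$

Define $\Psi\in\Pi_m$ by $P=\Psi(d/dx)x^m$. For $j\le m$, the $j$th Taylor coefficient of $1/\Psi$ is $EZ_m^j/j!$. Let $T$ have the gamma law with shape $m+1$, and let $Y=m/T$. Since $EY^j=m^j(m-j)!/m!$, comparison of coefficients gives

$$\Psi(t)=EH(tY).\tag{3.6}$$

By passing to subsequences, it suffices to treat two cases.

*Case 1: $\rho\ge\rho_0>0$.* By (3.5), we may assume that $H$ converges locally uniformly to an entire function $H_\infty$. By (3.6), the coefficients of $\Psi$ converge to those of $H_\infty$. The method of moments shows that $Z_m$ converges in law to a variable $Z$ whose moment generating function is $1/H_\infty$ near $0$. By analytic continuation, its characteristic function is $1/H_\infty(i\omega)$.

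The inequality $\log(1+y)\le y-y^2/(2+2y)$, for $y\ge0$, gives

$$|H_\infty(i\omega)|^2\le\exp\{\omega^2-\rho_0^4\omega^4/(2+2\omega^2)\}.$$

By Fatou's lemma, $\liminf J(Z_m)\ge J(Z)>\gamma_r$.

*Case 2: $\rho\to0$.* Put $R=\log(1/\rho)$, so that $R\le\log m$ eventually. Let $\zeta=\sum a_j^3$. Then $|\zeta|\le\rho^2$, and $\sum|a_j|^k\le\rho^k$ for $k\ge4$. Hence, on $|t|\le2R$,

$$\log H(t)=-\tfrac12(1-m^{-1})t^2-\tfrac13\zeta t^3-\tfrac14\rho^4t^4+O(\rho^5R^5).$$

On the same disc, $H'/H=O(R)$, $H''/H=t^2-1+O(\rho^2R^3)$ and $H'''/H=O(R^3)$.

We now evaluate (3.6) for $|t|\le R$. The event $B=\{|Y-1|>m^{-2/5}\}$ has probability $O(\exp(-cm^{1/5}))$ for some $c>0$. By (3.5), its part where $T\ge m/2$ contributes at most $e^{2R^2}P(B)$. Its part where $T<m/2$ contributes at most

$$\frac1{m!}\int_0^{m/2}(y^2+R^2m)^{m/2}e^{-y}\,dy\le e^{R\sqrt m}\,P(T\le m/2+R\sqrt m)=O(e^{-cm}).$$

Since $|H(t)|\ge e^{-R^2}$, both contributions are smaller than $|H(t)|$ times any fixed power of $1/m$.

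Off $B$, expand $H(tY)$ to second order in $Y-1$. The remainder is $O(|H(t)|R^6m^{-6/5})$. We have $E(Y-1)=0$ and $E(Y-1)^2=1/(m-1)$. By the Cauchy–Schwarz inequality, removing $B$ changes these moments by $O(P(B)^{1/2})$. As $1/m=O(\rho^4)$, we obtain

$$\Psi(t)=H(t)\Big[1+\frac{t^4-t^2}{2m}+O(\rho^{9/2})\Big].$$

Therefore, uniformly on $|t|\le R$,

$$-\log\Psi(t)=\frac{t^2}2+\frac{\zeta t^3}3+\Big(\frac{\rho^4}4-\frac1{2m}\Big)t^4+O(\rho^{9/2}).\tag{3.7}$$

By Cauchy's estimate, the fourth cumulant of $Z_m$ is $6\rho^4-12/m+O(\rho^{9/2})$. The definition of $\mathcal A_m$ thus forces

$$\rho^4\ge(\tfrac32-o(1))/m.\tag{3.8}$$

Cauchy's estimate also bounds the $j$th Taylor coefficient of $1/\Psi$ by $e^{R^2}R^{-j}$. Expand $\varphi_m$ with a remainder of even order $m-1$ or $m$. For $|\omega|\le R/2$ this gives

$$\varphi_m(\omega)=1/\Psi(i\omega)+O(e^{R^2}2^{-m}).$$

On this range, by (3.7),

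$$|\varphi_m(\omega)|^2=e^{-\omega^2}\big[1+(\rho^4/2-1/m)\omega^4+O(\rho^{9/2})\big].$$

Multiply by $\omega^{2r-2}$ and integrate over the range. The omitted Gaussian tails are $o(\rho^4)$, so

$$J(Z_m)\ge\gamma_r\big[1+(r^2-\tfrac14)(\rho^4/2-1/m)+o(\rho^4)\big].$$

Now apply (3.8). □

**LEMMA 3.5.** *If $q$ is not exceptional, then $(vq')^{(r)}\not\equiv0$ on $U$ for every nonzero $v\in\Pi_2$, and $\inf_{\mathcal V}\Phi(\cdot,\kappa)>0$ for $\kappa>0$. If $q$ is exceptional, this infimum is $0$.*

PROOF. Suppose that $vq'=p\in\Pi_{r-1}$ on $U$, with $v\ne0$. Factor $v=zv_1$, where $z$ carries the zeros of $v$ in $U$ and $v_1\in\mathcal V$. Since $q'$ is bounded on $U$, $z$ divides $p$. So $v_1q'\in\Pi_{r-1}$, and $q$ is exceptional.

For nonexceptional $q$, therefore, $\sup_U|(vq')^{(r)}|$ is a norm on $\Pi_2$. The two terms in $\Phi$ then cannot both be small. For exceptional $q$, take large multiples of the $v$ in the definition. □

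PROOF OF THEOREM 2.2. Put $\kappa_{r,m}=\inf\{J(Z):Z\in\mathcal A_{m-2}\}$. This is positive because $|\varphi(\omega)|\ge1-\omega^2/2$. Lemma 3.4 gives (2.4). We may assume that the infimum of $\Phi$ in the theorem is positive. It suffices to argue along a subsequence as in Lemma 3.1 on which $s/h\to c\in[0,\infty]$.

Suppose first that $c=\infty$. By Lemmas 3.1(c) and 3.5, $(\mu_2q')^{(r)}\not\equiv0$. In the restricted case this holds because $\mu_2$ is a positive multiple of $w$ and $\inf_\tau\Phi(\tau w,\kappa_{r,m})>0$. Choose a smooth $\chi$ with compact support in $(a,b)$ such that $\int\chi\,(\mu_2q')^{(r)}=2$. Lemma 3.2, with integration by parts in the random term, gives

$$\int\chi\,(\hat Q_n^{(r)}-Q^{(r)})=s^2(1+o(1))+O_p(n^{-1/2}).$$

Since $n^{-1/2}=o(h^2)$, it follows that $E_n\to_p\infty$.

Now let $c<\infty$, put $v=c^2\mu_2$, and fix $u_0\in(a,b)$. Let $\psi$ be a smooth density supported in $[-\eta,\eta]$, with characteristic function $\hat\psi$. For $u$ near $u_0$, define

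$$\nu_{n,u}=(-h)^{-r}\int\psi^{(r)}(y)K_n(u+hy,\cdot)\,dy.$$

These measures have mass zero and satisfy (3.4). Average the estimation error at $u+hy$ against $\psi(y)$. By Lemma 3.2, uniformly for $|u-u_0|\le1/\log n$,

$$E_n\ge\big|\tfrac12(vq')^{(r)}(u_0)+Y_n(u)\big|-o(1).\tag{3.9}$$

Let $m'=2\lfloor m/2\rfloor$. Let $\mathcal Z$ be the set of laws whose $k$th moment is $c^k\mu_k(u_0)$ for $k\le m-2$ and whose $m'$th moment is at most $c^{m'}\mu_{m'}(u_0)$. Since $m'>m-2$, this set is weakly compact.

If $v(u_0)>0$, the standardized members of $\mathcal Z$ belong to $\mathcal A_{m-2}$. This follows from Lemma 3.1, since their Appell polynomial is, up to scaling, the second derivative of $A^{-1}x^m$. If $v(u_0)=0$, then $\mathcal Z$ contains only the point mass at $0$, for which $J=\infty$. In both cases

$$\inf_{\mathcal Z}J\ge\kappa_{r,m}\,v(u_0)^{1/2-r}.\tag{3.10}$$

Let $\varphi_{n,u}(\omega)=\int e^{i\omega(t-u)/h}K_n(u,dt)$. The Fourier transform of $g_{n,u}$ is

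$$\frac{(-1)^r}{i\omega}\int\psi^{(r)}(y)e^{i\omega y}\varphi_{n,u+hy}(\omega)\,dy.$$

Average this over $u\in[y_n,y_n+h\log n]$, where $y_n\to u_0$. Shifting the block by $hy$ changes the average $\bar\varphi_n$ of $\varphi_{n,u}$ by $O(1/\log n)$. For fixed $\omega\ne0$, the averaged transform is therefore

$$(i\omega)^{r-1}\hat\psi(\omega)\bar\varphi_n(\omega)+o(1).$$

The laws with characteristic functions $\bar\varphi_n$ are tight, and their limit points lie in $\mathcal Z$. By Jensen's inequality, Plancherel's identity and Fatou's lemma, the hypothesis of Lemma 3.3(a) holds with

$$V=V_\eta=\inf_{\mathcal Z}\frac1{2\pi}\int\omega^{2r-2}|\hat\psi(\omega)\varphi(\omega)|^2\,d\omega>0.$$

Compactness of $\mathcal Z$ and Fatou's lemma give $\liminf_{\eta\to0}V_\eta\ge\inf_{\mathcal Z}J$.

Combine (3.9), Lemma 3.3(a) and (3.10). With probability tending to $1$, $E_n$ exceeds any fixed number below

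$$\tfrac12|(vq')^{(r)}(u_0)|+\beta q(u_0)\big(\kappa_{r,m}v(u_0)^{1/2-r}\big)^{1/2}.$$

The supremum of this expression over $u_0$ is $\Phi(v,\kappa_{r,m})$ if $v\in\mathcal V$, and is infinite otherwise. In the restricted case, $v$ is a multiple of $w$. □

PROOF OF THEOREM 2.1. *Construction.* Let $x(z)$ be an increasing solution of $x'=\sqrt{v(x)}$ whose range is a neighborhood of $U$ inside $I$. Put $d=h/\alpha$ and $z_j=(j+\frac{m+1}2)d$. Let $b_j$ be the B-spline of degree $m$ with knots $x(jd),\dots,x((j+m+1)d)$, normalized so that $\sum b_j=1$. Let $\bar f(z)$ be the mean value of $f$ on $[x(z-d/2),x(z+d/2)]$. For $u\in U$ define

$$\mathbb Sf(u)=\sum_jb_j(u)\sum_{i=0}^N2^{-N}\binom Ni\,\bar f\big(z_j+(i-N/2)d\big).\tag{3.11}$$

We show next that $\mathbb S$ preserves $\Pi_k$ for $k\le m$. In particular, it maps the identity function to an affine function $\ell$. Our kernel is then given by

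$$\mathbb K_nf=\mathbb S(f\circ\ell^{-1}).$$

*Polynomials.* We have $x''=v'(x)/2$ and $x'''=(v''/2)x'$, where $v''$ is constant. Solving this linear equation gives

$$x(z+y)=x(z)+x'(z)S(y)+x''(z)C(y),$$

where $S$ is odd, $C$ is even, and neither depends on $z$.

Let $\{y_i\}$ be a finite set symmetric about $0$. In $\sum_ix(z+y_i)^k$ the odd powers of $x'(z)$ cancel. Since $x'^2$ is quadratic in $x$ and $x''$ is affine in $x$, the sum is a polynomial of degree at most $k$ in $x(z)$. By Newton's identities, so is every symmetric polynomial of degree at most $k$ in the numbers $x(z+y_i)$.

Let $f\in\Pi_k$. Its mean over an interval is a symmetric polynomial of degree at most $k$ in the endpoints. Apply the preceding fact to $\bar f$, and then to the pairs $i$, $N-i$ in (3.11). The coefficient of $b_j$ is thus $p(x(z_j))$ for some $p\in\Pi_k$ not depending on $j$.

By Marsden's identity [de Boor (1978)], the coefficient of $b_j$ in the expansion of $u^k$ is the $k$th elementary symmetric function of the $m$ inner knots of $b_j$, divided by $\binom mk$. These knots have the form $x(z_j+y_i)$ with $\{y_i\}$ symmetric. So the B-spline coefficients of any $g\in\Pi_k$ are $(T_dg)(x(z_j))$, for a linear map $T_d$ of $\Pi_k$ into itself. As $d\to0$, $T_d$ tends to the identity. For large $n$, therefore,

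$$\mathbb Sf=T_d^{-1}p\in\Pi_k.$$

The same symmetry gives $\ell(u)=u+O(d^2)$. Thus $K_n(u,\cdot)$ has mean $u$ and is supported within $O(h)$ of $u$. The $i$th derivatives of the $b_j$ are continuous and $O(d^{-i})$ for $i\le m-1$. This proves S₁ and (3.2).

*Shape.* The measure $K_n(u,\cdot)$ is a mixture of uniform laws on consecutive intervals, with weights $\pi_l(u)$. B-spline collocation matrices are totally nonnegative, and so are the bidiagonal matrices that average neighbors. Hence $(\pi_l(u_i))$ is totally nonnegative for increasing $u_i$. Such a matrix and its transpose are variation diminishing [Karlin (1968)]. Taking means over consecutive intervals does not add sign changes, so S₂ holds.

Let $1\le k\le m$. A $k$th divided difference of $\mathbb K_nf$ equals $\int f\xi$ for a step function $\xi$ not depending on $f$. By the property of the transpose, $\xi$ has at most $k$ sign changes. It annihilates $\Pi_{k-1}$. Also $\int t^k\xi(t)\,dt>0$ for large $n$, because $\mathbb K_n$ tends to the identity on $\Pi_k$.

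It follows that $\xi$ changes sign at exactly $k$ points $t_1,\dots,t_k$, and that $\xi(t)\prod_i(t-t_i)\ge0$. Subtract from $f$ its interpolating polynomial at these points. This gives

$$\int f\xi=\int f[t_1,\dots,t_k,t]\;\xi(t)\prod_i(t-t_i)\,dt,$$

which is nonnegative for $k$-convex $f$. This proves S₃(m).

*Limiting error.* Let $u_n\to u$ in $U$, and measure distances near $u_n$ in units of $d\sqrt{v(u)}$. Along subsequences, the nearby knots converge to a unit lattice and the averaging intervals to unit intervals. The position of $u_n$ relative to the lattice converges to some $y$. The B-splines converge together with their first $r$ derivatives.

The limiting kernel is a convolution of three laws:

- a lattice law with weights $M_{m+1}(y-j)$, whose variance is $(m+1)/12$;
- a centered binomial law, with variance $N/4$;
- a uniform law, with variance $1/12$.

Its variance is $\alpha^2$. Hence $\sigma_n^2/h^2\to v$ uniformly.

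Take $\nu_{n,u}=\partial_u^rK_n(u,\cdot)$. On a unit lattice, differentiation lowers the order of the B-splines by one and differences their coefficients. Also, the difference of the means of $f$ on two adjacent unit intervals is the integral of a translate of $M_2$ against $df$. So the limiting tail function of $\nu_{n,u}$ is a combination of unit translates of $M_2$. Up to a shift of $y$, the Fourier series of its coefficients has modulus

$$|G_y(\theta)|\,|2\sin(\theta/2)|^{r-1}|\cos(\theta/2)|^N.$$

The Gram sequence of these translates is $(\frac16,\frac23,\frac16)$, with Fourier series $(2+\cos\theta)/3$. By Parseval's identity, uniformly on $U$,

$$V_n(u)\le\lambda_r(m,N)\,v(u)^{1/2-r}+o(1).$$

Equality holds up to $o(1)$ at some point of each knot interval contained in $U$. Lemma 3.2(ii) and both parts of Lemma 3.3 now give $E_n\to_p\Phi(v,\lambda_r(m,N))$.

*Constants.* Write $\operatorname{sinc}x=(\sin x)/x$. For fixed $r$, Poisson summation gives

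$$|G_y(\theta)|=\operatorname{sinc}^{m+1-r}(\theta/2)+O((2/\pi)^m),$$

uniformly in $y$ and $|\theta|\le\pi$. Up to an exponentially small error, the integrand in (2.1) is therefore $\theta^{2r-2}$ times

$$\operatorname{sinc}^{2m}(\theta/2)\,\cos^{2N}(\theta/2)\,(2+\cos\theta)/3 .$$

This factor is at most $e^{-m\theta^2/12}$. For $N=O(m)$, its logarithm near $0$ is

$$-\alpha^2\theta^2-\Big(\frac m{1440}+\frac N{96}\Big)\theta^4+O(\theta^4+m\theta^6).$$

Laplace's method yields

$$\frac{\lambda_r(m,N)}{\gamma_r}=1-\Big(r^2-\frac14\Big)\frac{m/1440+N/96}{\alpha^4}+O(m^{-2}).$$

For $N=\lfloor m/5\rfloor$, the numerator is $m/360+O(1)$ and $\alpha^2=2m/15+O(1)$. This proves (2.2).

For (2.3), use $|G_y|\le1$ to get

$$\lambda_r(m,N)\le\alpha^{2r-1}4^{r-1}\max_{0\le c\le1}(1-c)^{r-1}c^N .$$

With $m=r+4$ and $N=\lfloor r/8\rfloor$, we have $\alpha^2\sim11r/96$. Also $\gamma_r^{1/r}\sim r/e$. Hence

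$$\limsup_{r\to\infty}\,(\lambda_r/\gamma_r)^{1/r}\le\tfrac{11}{27}\,3^{-1/4}e<0.842<1/1.18 .\qquad\square$$

PROOF OF COROLLARY 2.1. For $c>0$, $\Phi(cv,c^{(2r+3)/2}\kappa)=c\,\Phi(v,\kappa)$. So $\inf_v\Phi(v,\kappa)=c_G(\kappa/\gamma_r)^{2/(2r+3)}$, and $c_G>0$ by Lemma 3.5. Condition S₃(m′) implies S₃(m) when $m'\ge m$. The two theorems therefore give

$$\gamma_r/\lambda_r(m',N)\le e_{r,m}\le\gamma_r/\kappa_{r,m}\qquad(m'\ge m,\ N\ge0).$$

All the claims follow from (2.2)–(2.4). □

VERIFICATION OF EXAMPLE 2.2. Put $p=(u-\varepsilon)/(1-2\varepsilon)$ and $d=(1-2\varepsilon)/k$. The Bernstein kernel puts the binomial $(k,p)$ weights $\pi_j$ on the points $\varepsilon+jd$. It preserves polynomial degree, $\sigma_n^2=w/k$, and its $i$th absolute central moment is $O(h^i)$. The identity

$$\sum_j(\partial_p^i\pi_j)^2/\pi_j=(i!)^2\binom ki[p(1-p)]^{-i}$$

and the Cauchy–Schwarz inequality give (3.2). By Parseval's identity and Laplace's method, uniformly on $U$,

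$$V_n(u)\sim\frac{(h/d)^{2r-1}}{2\pi}\int_{-\pi}^\pi\Big(2\sin\frac\theta2\Big)^{2r-2}|1-p+pe^{i\theta}|^{2k-2r}d\theta\to\gamma_r(\tau w(u))^{1/2-r}.$$

Lemmas 3.2 and 3.3 give the stated limit.

For the normal kernel, direct differentiation gives (3.2) and $V_n\to\gamma_rv^{1/2-r}$. Its central moments are polynomials in $u$, up to truncation errors that are exponentially small together with their derivatives. So (3.3) holds, and the same proof applies. □
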